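\documentclass{autart}

\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fF}{\mathfrak{F}}

\begin{document}

\begin{frontmatter}
\runtitle{Exactly Passive Stochastic Port-Hamiltonian Neural Networks}

\title{Stochastic Port-Hamiltonian Neural Networks: \\ Universal Approximation with Exact Global Passivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Passivity of a stochastic port-Hamiltonian system is an inequality $r\le0$ between the It\^o correction and the dissipation. It is never strict at a minimum of the energy, so an arbitrarily small approximation error can destroy it.
We prove that every such system is approximated, with $C^2$ accuracy of the Hamiltonian, by port-Hamiltonian $\tanh$ networks with two hidden layers that satisfy $\hat r\le\max\{r,0\}$ on the whole state space. In particular, passive systems have exactly and globally passive approximants, with no margin or nondegeneracy assumption.
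A system with $r\le c$ on a ball lies within distance $O(c^{1/4})$ of the passive networks. In dimension at least two this exponent is sharp, and we find the best leading constant.
For Morse Hamiltonians, passive networks of fixed depth attain the classical unconstrained approximation rates.
Coupled trajectories are close without stopping, and for all time when the target settles in its energy wells.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
A main reason to learn a model in port-Hamiltonian form is to obtain a passive one. Without noise, passivity follows from the algebraic structure of the coefficients. With It\^o noise it does not, because the energy balance acquires a second-order term. This paper shows that exact passivity can nevertheless be imposed without losing universality.

\subsection{Passivity Under Approximation}
Di Persio, Ehrhardt and Outaleb \cite{DEO} introduced \textit{stochastic port-Hamiltonian neural networks} (SPH-NNs). Their main theorem approximates the coefficients of a \textit{stochastic port-Hamiltonian system} (SPHS) on a compact set $\cK$. For a given input, it keeps the coupled solutions close on a finite horizon until one of them leaves $\cK$.

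They give three passivity results in terms of the energy production $r$, defined in \eqref{eq:r} below, and its learned counterpart $\hat r$. The first turns $r\le c_0$ into $\hat r\le c_0+\varepsilon$ on $\cK$. The second gives $\hat r\le0$ on $\cK$ if $r\le-\delta<0$ there. This hypothesis fails whenever $\cK$ contains a local minimizer of the Hamiltonian. The third gives weak passivity without stopping, but \emph{assumes} that $\hat r\le0$ on $\RR^n$. These results leave open whether accurate networks with that property exist.

\subsection{Structure-Preserving Learning}
For deterministic models, dissipativity can be enforced by projection \cite{OK}. The loss of margin at an equilibrium is familiar from neural Lyapunov functions, where it is handled by anchoring the network at the equilibrium \cite{GZY,BB,Liu}. Our interpolation step is related to that idea. Here, however, the inequality has second order, the critical set of the target is arbitrary, and the conclusion must hold on an unbounded domain. For linear deterministic systems, the distance to passivity is studied in \cite{MVD,FGL}.

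\subsection{Related Work on Stochastic Dynamics}
The generator criterion for stochastic passivity is due to Florchinger \cite{Flo} and, for SPHS, to Satoh and Fujimoto \cite{SF}; see also \cite{CDM,AKT}. Cordoni, Di Persio and Muradore \cite{CDM2} point out that additive noise obstructs passivity, and impose the inequality only away from the equilibrium.

Kwossek, Pr\"omel and Teichmann \cite{KPT} prove unstopped and quantitative approximation theorems for neural SDEs, using networks that obey a global linear growth bound. Brantner and Tyranowski \cite{BT} prove universality of structure-preserving flow-map networks for forced Hamiltonian systems and apply them to stochastic ones. Neither theorem concerns the inequality $r\le0$. Approximation for all time is known for stable deterministic systems \cite{HR}.

\subsection{Present Work}
We keep the parameterization of \cite{DEO} and add no projection layer. First we subtract a small quadratic from the Hamiltonian, as in the classical proof of the weak maximum principle, and soft-threshold the noise coefficient. This creates a margin wherever noise remains. Next, a $\tanh$ layer maps $\RR^n$ into a cube. On the closed cube a generic energy has finitely many critical points, including those at infinity. Finally, we make the diffusion network vanish at the critical points where there is no margin.

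\subsection{Contributions}
The main result is Theorem~\ref{thm:uat}. It strengthens the approximation theorem of \cite{DEO} by the global inequality $\hat r\le\max\{r,0\}$. Hence the limits of passive networks are exactly the passive systems (Corollary~\ref{cor:passive}). The theorem also removes the exit time and is uniform over families of inputs, by a routine localization.

Three further results build on it. Theorem~\ref{thm:dist} gives the sharp distance from a nearly passive system to the passive networks. Theorem~\ref{thm:size} bounds the size of an exactly passive network. Theorem~\ref{thm:infinite} uses exact passivity to reach the infinite horizon. We are not aware of an earlier density theorem for exactly passive stochastic networks without a strict margin.

\subsection{Organization of the Paper}
Section~\ref{sec:background} contains the background and the estimates that do not depend on the architecture. Section~\ref{sec:nn} constructs the networks, and Section~\ref{sec:examples} gives analytical examples. The theorems are proved in Section~\ref{sec:uat}. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} give limitations and conclusions.

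\section{Theoretical Background}\label{sec:background}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, $\|\cdot\|$ for the operator norm, and $s_+=\max\{s,0\}$.

\subsection{Stochastic Port-Hamiltonian Systems}
An SPHS is a tuple $\Sigma=(J,R,g,\sigma,H)$ of continuous maps on $\RR^n$, with $J=-J^\top$, $R=R^\top\succeq0$, $g(x)\in\RR^{n\times m}$, $\sigma(x)\in\RR^{n\times d}$ and $H\in C^2(\RR^n)$. Its dynamics and output are
\begin{equation}\label{eq:sphs}
dX_t=\bigl[(J-R)\nabla H\bigr](X_t)\,dt+g(X_t)u_t\,dt+\sigma(X_t)\,dW_t,\qquad y=g^\top\nabla H .
\end{equation}
Initial states are deterministic, and inputs are bounded and progressively measurable. We call $\Sigma$ locally Lipschitz if $J,R,g,\sigma$ are. In that case \eqref{eq:sphs} has a unique strong solution up to explosion.

On a compact set $\cK$ we measure errors by
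\begin{equation*}
d_\cK(\Sigma,\hat\Sigma)=\sup_\cK\bigl(\|\hat J-J\|+\|\hat R-R\|+\|\hat g-g\|+|\hat\sigma-\sigma|\bigr)+\|\hat H-H\|_{C^2(\cK)},
\end{equation*}
where $\|f\|_{C^2(\cK)}=\sup_\cK|f|+\sup_\cK|\nabla f|+\sup_\cK\|\nabla^2f\|$. This dominates the error used in \cite{DEO}. Hats always refer to $\hat\Sigma$. The solutions $X$ and $\hat X$ share the initial state, the input and the Brownian motion. A supremum over a time interval containing an explosion is read as $+\infty$.

\subsection{Energy Balance and Passivity}
By It\^o's formula, $dH(X_t)=(u_t^\top y+r)(X_t)\,dt+(\nabla H^\top\sigma)(X_t)\,dW_t$, where
\begin{equation}\label{eq:r}
r=\tfrac12\Tr(\sigma\sigma^\top\nabla^2H)-\nabla H^\top R\,\nabla H .
\end{equation}

\begin{defn}
The system $\Sigma$ is \textit{passive on $\cK$} if $r\le0$ on $\cK$. It is \textit{passive} if $r\le0$ on $\RR^n$.
\end{defn}

If $\Sigma$ is locally Lipschitz and $J,R,g,\sigma,H,\nabla H,\nabla^2H$ are bounded, then solutions are global and
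\begin{equation}\label{eq:balance}
\EE H(X_t)=H(x_0)+\EE\int_0^tu_s^\top y(X_s)\,ds+\EE\int_0^tr(X_s)\,ds .
\end{equation}
For such systems, passivity is equivalent to \textit{weak passivity} \cite{CDM}, that is, to $\EE H(X_t)\le H(x_0)+\EE\int_0^tu_s^\top y(X_s)\,ds$ for all $x_0$, $u$ and $t$. To see necessity, take $u=0$ and differentiate at $t=0$.

At a local minimizer of $H$ we have $\nabla H=0$ and $\nabla^2H\succeq0$, so $r\ge0$. The following form of the minimum principle says more.

\begin{lem}\label{lem:min}
Let $\Sigma$ be passive on a compact set $\cK$, and suppose that all minimizers of $H|_\cK$ are interior points of $\cK$. Then $\sigma$ vanishes at one of them.
\end{lem}

\begin{pf}
Let $x_\alpha$ minimize $H-\frac\alpha2|x|^2$ on $\cK$. Along a sequence $\alpha\downarrow0$, the points $x_\alpha$ converge to a minimizer $x_*$ of $H|_\cK$, so they are eventually interior. Then $\nabla H(x_\alpha)=\alpha x_\alpha$ and $\nabla^2H(x_\alpha)\succeq\alpha I$. Passivity gives $\frac\alpha2|\sigma(x_\alpha)|^2\le\alpha^2x_\alpha^\top R(x_\alpha)x_\alpha$. Dividing by $\alpha$ and passing to the limit yields $\sigma(x_*)=0$.
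\end{pf}

\subsection{The Repair Lemma}
The next lemma creates a margin and also removes a small passivity defect $c$. It needs no bound on $\sigma$ or on the derivatives of $H$.

\begin{lem}\label{lem:repair}
Let $\cK$ be a compact subset of $\{|x-\bar x|\le\rho\}$. Assume that $\|R\|\le\Lambda$ and $r\le h+c$ on $\cK$, where $h\ge0$ is a function and $c\ge0$ is a constant. Let $\alpha,\tau>0$ satisfy
\begin{equation}\label{eq:mu}
\mu:=\tfrac12\alpha\tau^2-\Lambda\rho^2\alpha^2-c>0 .
\end{equation}
Put $\lambda=(1-\tau/|\sigma|)_+$, with $\lambda=0$ where $\sigma=0$. Define $\Sigma_1=(J,R,g,\sigma_1,H_1)$ by
\begin{equation*}
\sigma_1=\lambda\sigma,\qquad H_1=H-\tfrac\alpha2|x-\bar x|^2 .
\end{equation*}
Then $d_\cK(\Sigma,\Sigma_1)\le\tau+\alpha(1+\rho+\rho^2/2)$, and the energy production of $\Sigma_1$ satisfies $r_1\le h-\mu\lambda^2$ on $\cK$.
\end{lem}

\begin{pf}
The map $\sigma_1$ is continuous and $|\sigma_1-\sigma|\le\tau$, which gives the distance bound. Put $b=\nabla H^\top R\nabla H$ and $b_1=\nabla H_1^\top R\nabla H_1$. Then
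\begin{equation*}
r_1=\lambda^2\bigl(r+b-\tfrac\alpha2|\sigma|^2\bigr)-b_1 .
\end{equation*}
Where $\lambda=0$ we have $r_1\le0\le h$. Elsewhere $0<\lambda<1$ and $|\sigma|>\tau$. Since $\sqrt b\le\sqrt{b_1}+\alpha\rho\sqrt\Lambda$, the Cauchy--Schwarz inequality gives
\begin{equation*}
b\le\frac{b_1}{\lambda^2}+\frac{\Lambda\rho^2\alpha^2}{1-\lambda^2}.
\end{equation*}
Moreover, $1-\lambda^2\ge(1-\lambda)^2=\tau^2/|\sigma|^2$. Therefore
\begin{equation*}
r_1\le\lambda^2\Bigl(h+c-\frac{|\sigma|^2}{\tau^2}\bigl(\tfrac12\alpha\tau^2-\Lambda\rho^2\alpha^2\bigr)\Bigr)\le\lambda^2(h-\mu)\le h-\mu\lambda^2 .
\end{equation*}
\end{pf}

\subsection{SDE Stability Without Stopping}
A family $\fF$ of pairs $(x_0,u)$ is \textit{tight on $[0,T]$} if its inputs have a common bound and
\begin{equation*}
\lim_{\varrho\to\infty}\ \sup_{\fF}\ \PP\Bigl(\sup_{t\le T}|X_t|>\varrho\Bigr)=0 .
\end{equation*}
A single pair whose solution exists on $[0,T]$, as in \cite{DEO}, is tight. For a larger example, suppose that $H\ge0$, that $H\to\infty$ at infinity, and that $\max\{r,|y|\}\le C(1+H)$. If $|u|\le M$, then $e^{-C(1+M)t}(1+H(X_t))$ is a nonnegative local supermartingale. By the maximal inequality, the family of all pairs with $x_0\in\cK$ and $|u|\le M$ is tight.

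The next estimate is the standard Gronwall bound used in \cite{DEO}, followed by localization.

\begin{prop}\label{prop:stab}
Let $\Sigma$ be locally Lipschitz, let $T,M,\varrho>0$, and put $\mathcal B=\{|x|\le\varrho+1\}$. There is $C=C(\Sigma,T,M,\varrho)$ with the following property. If $\hat\Sigma$ is locally Lipschitz and $d_{\mathcal B}(\Sigma,\hat\Sigma)\le\eta\le1$, then for all $x_0$, all $|u|\le M$ and all $\varepsilon\in(0,1)$,
\begin{equation*}
\PP\Bigl(\sup_{t\le T}|X_t-\hat X_t|>\varepsilon\Bigr)\le\PP\Bigl(\sup_{t\le T}|X_t|>\varrho\Bigr)+\frac{C\eta^2}{\varepsilon^2}.
\end{equation*}
\end{prop}

\begin{pf}
We may assume $|x_0|\le\varrho$. Let $\theta$ be the first time at which $|X|$ or $|\hat X|$ reaches $\varrho+1$, and put $\Delta_t=X_{t\wedge\theta}-\hat X_{t\wedge\theta}$. On $\mathcal B$, the drift and diffusion of $\Sigma$ are $L$-Lipschitz and differ from those of $\hat\Sigma$ by at most $C_1\eta$. The constants $L,C_1$ depend only on $\Sigma,M,\varrho$. By Cauchy--Schwarz, Doob's inequality and the It\^o isometry, $f(t)=\EE\sup_{s\le t}|\Delta_s|^2$ satisfies
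\begin{equation*}
f(t)\le(4T+16)\int_0^t\bigl(L^2f(s)+C_1^2\eta^2\bigr)\,ds .
\end{equation*}
Hence $f(T)\le C\eta^2$. If $\sup_{t\le T}|X_t|\le\varrho$ and $\sup_{t\le T}|\Delta_t|\le\varepsilon$, then $\theta>T$, since otherwise $|\Delta_\theta|\ge1$. Markov's inequality completes the proof.
\end{pf}

\section{Stochastic Port-Hamiltonian Neural Networks}\label{sec:nn}
A network is a feedforward network with activation $G$ and an affine output layer. It is \textit{shallow} if it has one hidden layer. Following \cite{DEO}, an SPH-NN is a system
\begin{equation*}
\hat\Sigma=\bigl(\hat A-\hat A^\top,\ \hat D^\top\hat D,\ \hat g,\ \hat\sigma,\ \hat H\bigr)
\end{equation*}
in which $\hat A,\hat D,\hat g,\hat\sigma,\hat H$ are networks. We also learn $g$, and we do not prescribe the number of rows of $\hat D$. A $\tanh$ network is bounded together with all its derivatives, so \eqref{eq:balance} holds for every $\tanh$ SPH-NN.

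We use three known facts.
\begin{enumerate}
\item[(N1)] If $G\in C^2(\RR)$ is not a polynomial and $j\le2$, then shallow networks approximate every function in $C^j(\RR^n)$, with its derivatives up to order $j$, uniformly on compact sets \cite[Theorem~4.1]{Pin}. This covers the activations allowed in \cite{DEO}.
\item[(N2)] For such $G$ and a finite set $Z$, there are shallow networks $\psi_\zeta$, $\zeta\in Z$, sharing $\#Z$ neurons, with $\psi_\zeta(\zeta')=\delta_{\zeta\zeta'}$ on $Z$. Indeed, by (N1) the vectors $(G(w^\top\zeta+b))_{\zeta\in Z}$ span $\RR^Z$, so $\#Z$ of them form a basis.
\item[(N3)] On a compact set, a polynomial of degree at most $N$ in $n$ variables is a $C^2$ limit of shallow $\tanh$ networks with $(N+1)^n$ neurons. This is Mhaskar's construction \cite{Mha}. Choose $b$ at which no derivative of $\tanh$ vanishes. The monomial $z^\gamma$ is a multiple of $\partial_w^\gamma\tanh(w^\top z+b)|_{w=0}$, which is a $C^2$ limit of difference quotients on the grid $w\in s\{0,\dots,N\}^n$ as $s\to0$.
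\end{enumerate}

\subsection{Coordinates on a Cube}
We treat two settings together. In each, $Q$ is a closed cube, $\Phi$ is a change of variables, and $F\in C^2(\RR^n)$ is an energy in the variable $z=\Phi(x)$.

In the \textit{local setting}, $G$ is as in (N1), $\Phi$ is the identity, and $Q$ contains $\cK$ in its interior. We put $V_F=\nabla F$ and $B_F=\nabla^2F$.

In the \textit{global setting}, $G=\tanh$, $\Phi(x)=(\tanh x_1,\dots,\tanh x_n)$ and $Q=[-1,1]^n$. We put
\begin{equation*}
(V_F)_i=(1-z_i^2)\,\partial_iF,\qquad(B_F)_{ij}=(1-z_j^2)\,\partial_j(V_F)_i .
\end{equation*}
Here $\Phi^{-1}(Q)=\RR^n$, and a shallow network in $z$ is a network with two hidden layers in $x$.

In both settings $B_F$ is symmetric, $\nabla(F\circ\Phi)=V_F\circ\Phi$ and $\nabla^2(F\circ\Phi)=B_F\circ\Phi$. Thus a system with energy $F\circ\Phi$, dissipation matrix $\Gamma\circ\Phi$ and diffusion $S\circ\Phi$ has energy production $\mathsf r[S]\circ\Phi$, where
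\begin{equation*}
\mathsf r[S]=\tfrac12\langle S,B_FS\rangle-V_F^\top\Gamma V_F\qquad\text{on }Q .
\end{equation*}
For a scalar function $\chi$ we have
\begin{equation}\label{eq:gate}
\mathsf r[\chi S]=\chi^2\,\mathsf r[S]-(1-\chi^2)\,V_F^\top\Gamma V_F .
\end{equation}
Let $Z_F$ be the zero set of $V_F$ in $Q$, boundary included. We call $F$ \textit{regular} if the Jacobian $V_F'$ is invertible at every point of $Z_F$.

\begin{lem}\label{lem:regular}
In both settings the following hold.
\begin{enumerate}
\item For $F\in C^2(\RR^n)$ and almost every $\ell\in\RR^n$, the function $F_\ell(z)=F(z)+\ell^\top z$ is regular.
\item If $F$ is regular, then $Z_F$ is finite, and for some $\gamma>0$ we have $|V_F(z)|\ge\gamma|z-\zeta|$ near each $\zeta\in Z_F$. Every $\hat F$ close enough to $F$ in $C^2(Q)$ is regular, with $\#Z_{\hat F}\le\#Z_F$.
\item If $F$ is a regular polynomial of degree at most $N$, then $\#Z_F\le(N+1)^n$.
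\end{enumerate}
\end{lem}

\begin{pf}
(1) In the local setting this is Sard's theorem for the $C^1$ map $\nabla F\colon\RR^n\to\RR^n$. In the global setting, fix $I\subset\{1,\dots,n\}$ and signs $e\in\{\pm1\}^{I^c}$, and put $f(z_I)=F(z_I,e)$. Exclude all $\ell$ for which $-\ell_I$ is a critical value of $\nabla f$. For each $j\notin I$, also exclude all $\ell$ for which $-(\ell_I,\ell_j)$ lies in the image of
\begin{equation*}
z_I\mapsto\bigl(\nabla f(z_I),\,\partial_jF(z_I,e)\bigr).
\end{equation*}
The first set is null by Sard's theorem. The second is null because this map is $C^1$ from dimension $\#I$ to dimension $\#I+1$. There are finitely many pairs $(I,e)$.

Let $\ell$ be outside all these sets, let $z\in Z_{F_\ell}$, and take $I=\{i:|z_i|<1\}$ and $e=z_{I^c}$. Then $\nabla f(z_I)=-\ell_I$. Hence $\nabla^2f(z_I)$ is invertible and $\partial_jF_\ell(z)\ne0$ for $j\notin I$. For $j\notin I$, row $j$ of $V_{F_\ell}'(z)$ has the single nonzero entry $-2z_j\partial_jF_\ell(z)$, on the diagonal. The $I\times I$ block is $\operatorname{diag}(1-z_i^2)\nabla^2f(z_I)$. So the Jacobian is invertible.

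(2) Around $\zeta\in Z_F$ choose a convex, relatively open neighborhood on which $\|V_F'-V_F'(\zeta)\|\le\frac14\|V_F'(\zeta)^{-1}\|^{-1}$. On it, every map $V$ close enough to $V_F$ in $C^1(Q)$ has an invertible Jacobian and satisfies
\begin{equation*}
|V(z)-V(z')|\ge\tfrac12\|V_F'(\zeta)^{-1}\|^{-1}|z-z'| .
\end{equation*}
Thus the compact set $Z_F$ is discrete, and $V$ has at most one zero in each neighborhood. Outside these neighborhoods $|V_F|$ has a positive lower bound. Finally, $F\mapsto V_F$ is continuous from $C^2(Q)$ to $C^1(Q)$.

(3) The components of $V_F$ have degree at most $N+1$. By B\'ezout's inequality they have at most $(N+1)^n$ nondegenerate common zeros.
\end{pf}

\subsection{Enforcing the Inequality Exactly}
A nonzero $\tanh$ network is analytic, so it cannot vanish on an open set as $\sigma_1$ may. The next lemma shows that vanishing at finitely many points is enough.

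Let $F$ be regular, let $\Gamma$ be continuous and positive definite on $Q$, and let $h\ge0$ be continuous on $Q$. Call a uniformly bounded sequence $S_k\in C^1(Q;\RR^{n\times d})$ \textit{admissible} if every point of $Q$ has a relatively open neighborhood $O$ on which
\begin{equation*}
\text{(a)}\quad\limsup_{k\to\infty}\,\sup_O\,(\mathsf r[S_k]-h)<0,\qquad\text{or}\qquad\text{(b)}\quad\|S_k\|_{C^1(O)}\to0 .
\end{equation*}

\begin{lem}\label{lem:exact}
Let $(S_k)$ be admissible, and let $Z$ consist of the points of $Z_F$ that have a neighborhood of type (b). Fix $\psi_\zeta\in C^1(Q)$ with $\psi_\zeta(\zeta')=\delta_{\zeta\zeta'}$ for $\zeta,\zeta'\in Z$, and put
\begin{equation*}
\tilde S_k=S_k-\sum_{\zeta\in Z}S_k(\zeta)\,\psi_\zeta .
\end{equation*}
Then $\tilde S_k-S_k\to0$ in $C^1(Q)$, and $\mathsf r[\tilde S_k]\le h$ on $Q$ for all large $k$.
\end{lem}

\begin{pf}
The first claim holds because $S_k(\zeta)\to0$ for $\zeta\in Z$. Hence (a) and (b) remain valid for $\tilde S_k$. By compactness, it suffices to prove the inequality for large $k$ near each point $\zeta\in Q$. This is clear in case (a), so assume (b). Choose $\kappa>0$ with $\Gamma\succeq\kappa I$ on $Q$.

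If $V_F(\zeta)\ne0$, then near $\zeta$ the term $\langle\tilde S_k,B_F\tilde S_k\rangle$ tends to zero uniformly, while $V_F^\top\Gamma V_F$ has a positive lower bound. So $\mathsf r[\tilde S_k]\le0\le h$ there for large $k$.

If $V_F(\zeta)=0$, then $\zeta\in Z$ and $\tilde S_k(\zeta)=0$. On a fixed convex neighborhood of $\zeta$ we therefore have $|\tilde S_k(z)|\le\epsilon_k|z-\zeta|$ with $\epsilon_k\to0$. By Lemma~\ref{lem:regular}(2),
\begin{equation*}
\mathsf r[\tilde S_k](z)\le\Bigl(\tfrac12\epsilon_k^2\sup_Q\|B_F\|-\kappa\gamma^2\Bigr)|z-\zeta|^2\le0\le h(z)
\end{equation*}
near $\zeta$ for large $k$.
\end{pf}

\begin{prop}\label{prop:main}
Assume the hypotheses of Lemma~\ref{lem:repair}, with $h$ continuous and compactly supported on $\RR^n$. In either setting and for every $\varepsilon>0$, there is an SPH-NN, made of shallow networks in $z=\Phi(x)$, such that
\begin{equation*}
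d_\cK(\Sigma,\hat\Sigma)\le\tau+\alpha(1+\rho+\rho^2/2)+\varepsilon,\qquad\hat r\le h\ \text{ on }\Phi^{-1}(Q).
\end{equation*}
\end{prop}

\begin{pf}
We regard all functions as functions of $z$. Then $h$ is continuous on $Q$, after extension by zero in the global setting. Since $\Phi(\cK)$ is interior to $Q$, a smooth cutoff extends the coefficients of $\Sigma_1$ from a neighborhood of $\Phi(\cK)$ to all of $\RR^n$. It preserves their regularity and $R\succeq0$.

Put $\nu=\varepsilon/7$ and $E=\{z\in\Phi(\cK):|\sigma_1|\ge\nu\}$. The set $E$ is compact, and $r_1<h$ on $E$ by Lemma~\ref{lem:repair}.

\textit{Step 1: the drift.} By (N1), approximate $J/2$ and $g$ by shallow networks $\hat A$ and $\hat g$. For small $\kappa>0$, approximate the continuous map $(R+\kappa I)^{1/2}$ uniformly on $Q$ by a shallow network $\hat D$, so closely that $\Gamma=\hat D^\top\hat D$ is positive definite on $Q$. By Lemma~\ref{lem:regular}(1), a small linear term makes $H_1$ regular. By (N1) and Lemma~\ref{lem:regular}(2), $H_1$ is therefore approximated in $C^2(Q)$ by a regular shallow network $F$. Finally, approximate $\sigma_1$ by a smooth map $S$.

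Choose these approximations so that the errors in $J,R,g,\sigma_1$ on $\cK$, and in $H_1$ in $C^2(\cK)$, are each at most $\nu$. Choose them also so that $\mathsf r[S]<h$ on $E$.

\textit{Step 2: cutting off the noise.} Let $P=\{z\in Q:\mathsf r[S]<h\}$. The sets $E\cup(Z_F\cap P)$ and $Q\setminus P$ are compact and disjoint. Take a smooth $\chi\colon\RR^n\to[0,1]$ that equals $1$ on the first set and vanishes near the second. On $E$ we have $|\chi S-\sigma_1|\le\nu$. On $\Phi(\cK)\setminus E$ we have $|\chi S-\sigma_1|\le|S-\sigma_1|+|\sigma_1|\le2\nu$.

At each point of $P$, either $\chi=1$ or $V_F\ne0$. Hence \eqref{eq:gate} gives $\mathsf r[\chi S]<h$ on $P$.

\textit{Step 3: the diffusion network.} By (N1), choose shallow networks $S_k\to\chi S$ in $C^1(Q)$. Condition (a) holds near each point of $P$, and (b) holds near each point of $Q\setminus P$. Apply Lemma~\ref{lem:exact} with the networks $\psi_\zeta$ from (N2). For large $k$, the shallow network $\tilde S_k$ satisfies $\mathsf r[\tilde S_k]\le h$ on $Q$ and $|\tilde S_k-\sigma_1|\le3\nu$ on $\Phi(\cK)$.

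Set $\hat H=F\circ\Phi$ and $\hat\sigma=\tilde S_k\circ\Phi$. Then $d_\cK(\Sigma_1,\hat\Sigma)\le7\nu=\varepsilon$, and Lemma~\ref{lem:repair} gives the claim.
\end{pf}

\section{Examples}\label{sec:examples}

\subsection{Mass-spring and Duffing oscillators}\label{sec:osc}
Consider an oscillator with a randomly fluctuating damper,
\begin{equation*}
dq=p\,dt,\qquad dp=\bigl(-U'(q)-\gamma p+u\bigr)\,dt+\beta p\,dW_t,\qquad\beta^2<2\gamma .
\end{equation*}
Take $H=p^2/2+U(q)$, with $U=q^2/2$ or $U=(q^2-1)^2/4$. Then $y=p$ and $r=-(\gamma-\beta^2/2)p^2$. Both systems are passive, but neither has a strict margin on a set that meets the line $p=0$. Bounded initial states and uniformly bounded inputs form a tight family.

For the mass-spring system, let $L=H+\epsilon qp$ with $\epsilon>0$ small. The drift of $L(X_t)$ is
\begin{equation*}
r+\epsilon(p^2-q^2-\gamma qp)+u(p+\epsilon q)\le-\epsilon'L+Cu^2
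\end{equation*}
for some $\epsilon'>0$. If $w$ is bounded and integrable, it follows that $\EE|X_t|^2\to0$, uniformly over $x_0\in\cK$ and $|u_t|\le w(t)$. Theorem~\ref{thm:infinite} below applies to this whole family with $\pi=0$.

\subsection{A small leak}\label{sec:leak}
Let $dX=-X\,dt$ with $H=x^2/2$. Replace $\sigma=0$ by a constant $\eta>0$. The coefficient error is $\eta$, and $\hat r\le\eta^2/2$. However, $\hat X$ is an Ornstein--Uhlenbeck process, so $\sup_{t\ge0}|X_t-\hat X_t|=\infty$ almost surely. Accurate coefficients and approximate passivity therefore do not imply accuracy for all time.

\subsection{A ring potential}\label{sec:ring}
Let $n\ge2$ and $a,\beta,\Lambda>0$. Put $s=x_1^2+x_2^2-a^2$ and $x''=(x_3,\dots,x_n)$. Define $\Sigma^\beta$ by $J=0$, $g=0$, $R=\Lambda I$ and $H=s^2/4+|x''|^2/2$. The first column of $\sigma$ is $\beta(-x_2,x_1,0,\dots,0)^\top$, and the other columns are zero. A direct computation gives
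\begin{equation*}
r=(a^2+s)\bigl(\tfrac12\beta^2s-\Lambda s^2\bigr)-\Lambda|x''|^2 .
\end{equation*}
This can be positive only if $0<s<\beta^2/(2\Lambda)$. Hence
\begin{equation}\label{eq:ring}
r\le c_\beta:=\Bigl(a^2+\frac{\beta^2}{2\Lambda}\Bigr)\frac{\beta^4}{16\Lambda}\qquad\text{on }\RR^n .
\end{equation}
The defect has order $\beta^4$, although $|\sigma|=a\beta$ at every minimizer of $H$.

\section{Universal Approximation Theorem with Exact Passivity}\label{sec:uat}
We first prove the main theorem and its consequence for weak passivity. We then turn to the distance to passivity, the network size and the infinite horizon.

\begin{thm}[\textbf{UAT with exact passivity}]\label{thm:uat}
Let $\Sigma$ be any SPHS, let $\cK$ be compact, and let $\varepsilon>0$. There is a $\tanh$ SPH-NN $\hat\Sigma$ with two hidden layers such that:
\begin{enumerate}
\item $d_\cK(\Sigma,\hat\Sigma)\le\varepsilon$.
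\item $\hat r(x)\le r(x)_+$ for every $x\in\RR^n$.
\end{enumerate}
If $\Sigma$ is locally Lipschitz, $\fF$ is tight on $[0,T]$ and $\delta>0$, then $\hat\Sigma$ can be chosen so that, in addition:
\begin{enumerate}
\item[(3)] $\PP\bigl(\sup_{t\le T}|X_t-\hat X_t|\le\varepsilon\bigr)\ge1-\delta$ for every $(x_0,u)\in\fF$.
\end{enumerate}
For every non-polynomial activation $G\in C^2(\RR)$, the same holds with one hidden layer and with (2) asserted on $\cK$.
\end{thm}

\begin{pf}
Let $h$ be the product of $r_+$ and a continuous, compactly supported cutoff with values in $[0,1]$ that equals $1$ on $\cK$. Take $c=0$, and choose $\rho,\Lambda>0$ as in Lemma~\ref{lem:repair}. Put $\tau=\varepsilon/3$. Choose $0<\alpha<\tau^2/(2\Lambda\rho^2)$ with $\alpha(1+\rho+\rho^2/2)\le\varepsilon/3$. Then \eqref{eq:mu} holds. Proposition~\ref{prop:main}, with tolerance $\varepsilon/3$, gives (1) and (2). We use the global setting for $\tanh$ and the local setting for general $G$.

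For (3), assume $\varepsilon<1$. Choose $\varrho$ with $\PP(\sup_{t\le T}|X_t|>\varrho)\le\delta/2$ throughout $\fF$. Let $C$ be the constant in Proposition~\ref{prop:stab}, and choose $0<\eta\le\varepsilon$ with $C\eta^2\le\delta\varepsilon^2/2$. Apply the first part on $\cK\cup\{|x|\le\varrho+1\}$ with tolerance $\eta$. Proposition~\ref{prop:stab} gives (3).
\end{pf}

\begin{cor}[\textbf{Global weak passivity}]\label{cor:passive}
\begin{enumerate}
\item If $r\le c_0$ on $\RR^n$ with $c_0\ge0$, then the $\tanh$ network of Theorem~\ref{thm:uat} satisfies
\begin{equation*}
\EE\hat H(\hat X_t)\le\hat H(x_0)+\EE\int_0^tu_s^\top\hat y(\hat X_s)\,ds+c_0t
\end{equation*}
for all $x_0\in\RR^n$, all inputs and all $t\ge0$. In particular, it is weakly passive if $\Sigma$ is passive.
\item An SPHS is a $d_\cK$-limit of weakly passive $\tanh$ SPH-NNs with two hidden layers if and only if it is passive on $\cK$.
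\end{enumerate}
\end{cor}

\begin{pf}
Item (1) follows from Theorem~\ref{thm:uat}(2) and \eqref{eq:balance}. In (2), necessity holds because convergence in $d_\cK$ implies $\hat r\to r$ on $\cK$. For sufficiency, repeat the proof of Theorem~\ref{thm:uat} with $h=0$.
\end{pf}

Let $\mathcal D_\cK(\Sigma)$ be the infimum of $d_\cK(\Sigma,\hat\Sigma)$ over all passive $\tanh$ SPH-NNs with two hidden layers. By Corollary~\ref{cor:passive}(2), this is also the distance from $\Sigma$ to the set of all SPHS that are passive on $\cK$.

\begin{thm}[\textbf{Sharp distance to passivity}]\label{thm:dist}
Let $\rho,\Lambda>0$ and $c\ge0$, and let the compact set $\cK$ lie in a closed ball of radius $\rho$. If $\|R\|\le\Lambda$ and $r\le c$ on $\cK$, then
\begin{equation}\label{eq:dist}
\mathcal D_\cK(\Sigma)\le2(\Lambda\rho^2c)^{1/4}+\Bigl(1+\rho+\frac{\rho^2}2\Bigr)\Bigl(\frac c{\Lambda\rho^2}\Bigr)^{1/2}.
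\end{equation}
If $n\ge2$ and $\cK=\{|x|\le\rho\}$, then as $c\downarrow0$,
\begin{equation*}
\sup\bigl\{\mathcal D_\cK(\Sigma):\ \|R\|\le\Lambda\text{ and }r\le c\text{ on }\cK\bigr\}=(2+o(1))\,(\Lambda\rho^2c)^{1/4}.
\end{equation*}
The lower bound already holds for systems with polynomial coefficients.
\end{thm}

\begin{pf}
The case $c=0$ is Corollary~\ref{cor:passive}(2). For $c>0$ take $h=0$ and $\alpha=(c/(\Lambda\rho^2))^{1/2}$. Then \eqref{eq:mu} reads $\tau>2(\Lambda\rho^2c)^{1/4}$. Apply Proposition~\ref{prop:main}, let $\tau$ decrease to this value, and let $\varepsilon\to0$. This proves \eqref{eq:dist}.

For the lower bound, fix $a\in(0,\rho)$ and consider $\Sigma^\beta$ from Section~\ref{sec:ring}. Let $\hat\Sigma$ be passive on $\cK$, and suppose that $e:=d_\cK(\Sigma^\beta,\hat\Sigma)\le\rho\beta$. Since $\min_\cK H=0$, every minimizer of $\hat H|_\cK$ lies in $\{H\le2\rho\beta\}$. For small $\beta$ this set is interior to $\cK$.

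By Lemma~\ref{lem:min}, $\hat\sigma$ vanishes at one such minimizer $x_*$. There $s^2\le8\rho\beta$, so
\begin{equation*}
e\ge|\sigma(x_*)|\ge\beta\bigl(a^2-\sqrt{8\rho\beta}\bigr)^{1/2}.
\end{equation*}
The same lower bound is trivial if $e>\rho\beta$. By \eqref{eq:ring},
\begin{equation*}
\mathcal D_\cK(\Sigma^\beta)\ge(1-o(1))\,a\beta=(2-o(1))\,(\Lambda a^2c_\beta)^{1/4}.
\end{equation*}
Every small $c>0$ equals $c_\beta$ for some small $\beta$. Letting $a\uparrow\rho$ completes the proof.
\end{pf}

For the size bound, ``polynomial'' means polynomial in $z=(\tanh x_1,\dots,\tanh x_n)$. The \textit{size} of an SPH-NN is its total number of neurons and nonzero weights. We say that $H$ is \textit{Morse on $\cK$} if $\nabla^2H$ is invertible at every critical point of $H$ in $\cK$.

\begin{thm}[\textbf{Size of passive networks}]\label{thm:size}
Let $\Sigma$ be passive on a compact set $\cK$, and let $R=D^\top D$ on $\cK$ with $D$ continuous. There is $C=C(\Sigma,D,\cK)$ with the following property.

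Suppose that polynomials of degree at most $N\ge1$ approximate $J,D,g,\sigma$ uniformly on $\cK$ in the Frobenius norm, and $H$ in $C^2(\cK)$, each within $\eta\in(0,\frac12]$. Then there is a passive $\tanh$ SPH-NN with at most seven hidden layers and size at most $C(N^n+\log(1/\eta))$ such that
\begin{equation*}
d_\cK(\Sigma,\hat\Sigma)\le
\begin{cases}
C\eta&\text{if $H$ is Morse on $\cK$},\\
C\eta^{1/2}&\text{in general}.
\end{cases}
\end{equation*}
\end{thm}

\begin{pf}
We work in the global setting with $h=0$, and identify $\cK$ with $\Phi(\cK)$. The symbols $\nabla H$, $\nabla^2H$ and $C^2(\cK)$ still refer to the variable $x$. Constants do not depend on $N$ or $\eta$. Denote the given polynomials by $J_0,D_0,g_0,S,H_0$.

\textit{Step 1: the energy.} Fix a polynomial $\varphi$ with $B_\varphi\succeq I$ on $\cK$. It exists because polynomials approximate $|x|^2$ in $C^2(\cK)$. Put $F=H_0-4\eta\varphi+\ell^\top z$, where $\ell$ is chosen so that $F$ is regular and $\|\ell^\top z\|_{C^2(\cK)}\le\eta$. Write $V=V_F$ and $B=B_F$. On $\cK$,
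\begin{equation*}
B\preceq\nabla^2H-2\eta I,\qquad|F-H|+|V-\nabla H|+\|B-\nabla^2H\|\le C\eta .
\end{equation*}
Also $\#Z_F\le CN^n$ by Lemma~\ref{lem:regular}(3). Fix a constant $M\ge1$ that bounds $\|B\|$ and $|S|$ on $\cK$, and put $a(Y)=\frac12\langle Y,BY\rangle$.

Passivity gives $a(\sigma)\le|D\nabla H|^2-\eta|\sigma|^2$ on $\cK$. Moreover, $a(S)=a(\sigma)+\langle BS,S-\sigma\rangle-a(S-\sigma)$ and $|\sigma|^2\ge\frac12|S|^2-\eta^2$. Hence
\begin{equation}\label{eq:aS}
a(S)\le\bigl(|D_0V|+C\eta\bigr)^2+\eta|BS|-\tfrac12\eta|S|^2+C\eta^2\qquad\text{on }\cK .
\end{equation}

\textit{Step 2: the noise.} Let $\tau\ge\eta$, to be chosen below, and put $E=\{z\in\cK:|S|\ge\tau\}$. With $j_*=\lceil\log_2(M/\tau)\rceil_+$, define on $Q$
\begin{equation*}
\vartheta=\sum_{j=0}^{j_*}2^{-j-2}\Bigl(1-\tanh\frac{|S|^2}{4^j\tau^2}\Bigr)\in\bigl(0,\tfrac12\bigr].
\end{equation*}
With $s_j=|S|/(2^j\tau)$ we have $\vartheta|S|=\frac\tau4\sum_js_j(1-\tanh s_j^2)$. Each term of the sum is at most $\min\{s_j,1/s_j\}$, so the sum is at most $4$. At a point of $E$, some $s_j$ lies in $(\frac12,1]$. Thus
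\begin{equation}\label{eq:step}
\vartheta|S|\le\tau\ \text{ on }Q,\qquad\vartheta|S|\ge c_1\tau\ \text{ on }E,\qquad c_1=\tfrac18(1-\tanh1).
\end{equation}
Set
\begin{equation*}
S^*=(1-\vartheta)\Bigl(I-\frac\vartheta MB\Bigr)S,\qquad\Gamma=D_0^\top D_0+\tau I .
\end{equation*}
On $\cK$ we have $|S^*-S|\le2\vartheta|S|\le2\tau$. Expanding the quadratic form and using $\|B\|\le M$ gives
\begin{equation*}
a(S^*)\le(1-\vartheta)^2\Bigl(a(S)-\frac\vartheta{2M}|BS|^2\Bigr).
\end{equation*}
In \eqref{eq:aS} we use
\begin{equation*}
\bigl(|D_0V|+C\eta\bigr)^2\le\frac{|D_0V|^2}{1-\vartheta}+\frac{C^2\eta^2}\vartheta,\qquad\eta|BS|\le\frac\vartheta{4M}|BS|^2+\frac{M\eta^2}\vartheta .
\end{equation*}
Since $\frac12\le1-\vartheta\le1$, we obtain a constant $C_0$, independent of $\tau$, such that
\begin{equation}\label{eq:key}
\mathsf r[S^*]\le\frac{C_0\eta^2}\vartheta-\frac\eta8|S|^2-\frac\vartheta{16M}|BS|^2-\tau|V|^2\qquad\text{on }\cK .
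\end{equation}

On $E$, the first term is at most $C_0\eta^2|S|/(c_1\tau)$ by \eqref{eq:step}, and $\eta|S|^2\ge\eta\tau|S|$. So $\mathsf r[S^*]<0$ on $E$ if $\tau=C_1\eta^{1/2}$ with $C_1$ large.

Suppose now that $H$ is Morse on $\cK$. By compactness there are $\gamma,\eta_0>0$ such that, for $\eta\le\eta_0$, each point of $\cK$ satisfies $|V|\ge\gamma$ or $|BS|\ge\gamma|S|$. Using $|S|\le M$ in the first case and \eqref{eq:step} in the second, we get
\begin{equation*}
\frac\vartheta{16M}|BS|^2+\tau|V|^2\ge\frac{c_1\gamma^2}{16M}\,\tau|S|\qquad\text{on }E .
\end{equation*}
Hence \eqref{eq:key} gives $\mathsf r[S^*]<0$ on $E$ already for $\tau=C_1\eta$ with $C_1$ large. For $\eta>\eta_0$, the general choice of $\tau$ is itself $O(\eta)$.

\textit{Step 3: a gate.} The function $f=-\mathsf r[S^*]$ is smooth on $Q$. Choose $\mu>0$ with $f>\mu$ on the compact set $E\cup\{\zeta\in Z_F:f(\zeta)>0\}$, and put
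\begin{equation*}
\chi_k=\tfrac12\bigl(1+\tanh(k(f-\mu))\bigr).
\end{equation*}
We claim that $(\chi_kS^*)$ is admissible. If $f(z)<\mu$, then $\chi_k\to0$ in $C^1$ near $z$, which is (b). If $f(z)\ge\mu$ and $V(z)\ne0$, then \eqref{eq:gate} gives $\mathsf r[\chi_kS^*]\le-\min\{f,V^\top\Gamma V\}$, which implies (a). If $f(z)\ge\mu$ and $V(z)=0$, then $f(z)>\mu$. In this case $\chi_k\to1$ uniformly near $z$, and (a) holds again.

On $E$ we have $\chi_k\to1$ uniformly. On $\cK\setminus E$ we have $|S^*|\le3\tau$ and $|\sigma|\le2\tau$. Hence $|\chi_kS^*-\sigma|\le5\tau$ on $\cK$ for large $k$.

\textit{Step 4: networks.} By (N3), approximate $J_0/2$, $g_0$, $F$, and the matrix formed by stacking $D_0$ and $\sqrt\tau I$, by shallow networks $\hat A,\hat g,\hat F,\hat D$ in $z$ of size $O(N^n)$. The accuracy can be chosen freely, and we take it better than $\eta$. For sufficient accuracy, $\hat F$ is regular, $\#Z_{\hat F}\le CN^n$, and $\hat D^\top\hat D$ is positive definite on $Q$. The same sequence $(\chi_kS^*)$ is then also admissible for $(\hat F,\hat D^\top\hat D)$. Indeed, it is uniformly bounded, finitely many neighborhoods cover $Q$, and (a) is a strict inequality.

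The map $x\mapsto\chi_kS^*$ is computed in seven stages:
\begin{equation*}
z;\qquad(S,\,B,\,V^\top\Gamma V);\qquad|S|^2;\qquad\vartheta;\qquad(S^*,f);\qquad\chi_k;\qquad\chi_kS^* .
\end{equation*}
Values needed later are carried along as polynomials of degree one. Stages 1, 4 and 6 use $n$, $j_*+1$ and one $\tanh$ neurons, respectively. Stage 2 consists of $O(1)$ polynomials of degree $O(N)$ in $z$. All other operations are polynomials of bounded degree in $O(1)$ variables. Apply (N3) to each polynomial, on a compact neighborhood of the range of its arguments. This gives networks $S_k$ with seven hidden layers and $\|S_k-\chi_kS^*\|_{C^1(Q)}\le1/k$. Their widths do not depend on $k$, and the sequence $(S_k)$ is admissible.

Add $n$ neurons to each of layers 2 to 6, which apply $\tanh$ repeatedly to $z$. The resulting map is injective. By (N2), applied to the image of $Z$, at most $CN^n$ further neurons in layer 7 provide the functions $\psi_\zeta$. Lemma~\ref{lem:exact} now gives a passive SPH-NN with $d_\cK(\Sigma,\hat\Sigma)\le C\tau$.

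Layers 2 and 7 have width $O(N^n)$, layer 4 has width $O(\log(1/\eta))$, and the others have width $O(1)$. No two wide layers are adjacent, so the size bound follows.
\end{pf}

\begin{cor}\label{cor:rates}
Let $\Sigma$ be passive on $\cK$, with $R=D^\top D$. As $\varepsilon\downarrow0$, accuracy $d_\cK\le\varepsilon$ is achieved by passive $\tanh$ SPH-NNs with at most seven hidden layers and the following sizes.
\begin{enumerate}
\item If $J,D,g,\sigma\in C^s(\RR^n)$ and $H\in C^{s+2}(\RR^n)$ for an integer $s\ge1$, the size is $O(\varepsilon^{-n/s})$ when $H$ is Morse on $\cK$, and $O(\varepsilon^{-2n/s})$ in general.
\item If $J,D,g,\sigma,H$ are real analytic on $\RR^n$, the size is $O(\log^n(1/\varepsilon))$.
\end{enumerate}
\end{cor}

\begin{pf}
The image under $\Phi$ of a cube containing $\cK$ is a compact box, and $\Phi^{-1}$ is analytic near it. On a compact set, a compactly supported $C^j$ function and its derivatives of orders $i\le j$ are simultaneously approximated by a polynomial of degree $N$ and its derivatives, with errors $O(N^{i-j})$ \cite{BBL}. After a cutoff, this gives $\eta=CN^{-s}$ in case (1). In case (2), the tensor Chebyshev series on the box converge geometrically together with their derivatives, which gives $\eta=Ce^{-cN}$ for some $c>0$. Apply Theorem~\ref{thm:size}.
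\end{pf}

\begin{rem}
The order $\varepsilon^{-n/s}$ is that of Mhaskar's bound \cite{Mha} for a single unconstrained $C^s$ function. Both Hamiltonians in Section~\ref{sec:osc} are Morse.
\end{rem}

Our last result combines Theorem~\ref{thm:uat}(2) with the classical supermartingale argument for stability in probability \cite{Kus}.

\begin{thm}[\textbf{Infinite horizon}]\label{thm:infinite}
Let $\Sigma$ be locally Lipschitz. Let $\cM$ be a finite nonempty set of strict local minimizers of $H$, and assume that $r\le0$ near $\cM$. Let $\fF$ be tight on every finite interval. Assume that its inputs satisfy $|u_t|\le w(t)$ for one deterministic $w\in L^1(0,\infty)$. Put
\begin{equation*}
\pi=\sup_{\nu>0}\ \liminf_{T\to\infty}\ \sup_\fF\ \PP\bigl(\dist(X_T,\cM)>\nu\bigr).
\end{equation*}
For all $\cK$, $\varepsilon$ and $\delta$, the network in Theorem~\ref{thm:uat} can be chosen so that (1) and (2) hold and
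\begin{equation*}
\PP\Bigl(\sup_{t\ge0}|X_t-\hat X_t|\le\varepsilon\Bigr)\ge1-\pi-\delta\qquad\text{for every }(x_0,u)\in\fF .
\end{equation*}
In particular, $\pi=0$ if $\dist(X_t,\cM)\to0$ in probability, uniformly on $\fF$.
\end{thm}

\begin{pf}
Around the points $x_*\in\cM$ choose disjoint closed balls of radius $\varrho\le\min\{1,\varepsilon/2\}$ on which $r\le0$ and $H>H(x_*)$ except at the center. Let $\kappa>0$ be a lower bound for $H-H(x_*)$ on their boundaries. Enlarge $\cK$ so that it contains the balls. Let $Y$ bound $|y|$ and $|\hat y|$ on $\cK$ whenever $d_\cK(\Sigma,\hat\Sigma)\le1$.

Choose $0<\nu<\varrho/2$ such that $H(x)-H(x_*)+2\nu\le\kappa\delta/8$ whenever $x_*\in\cM$ and $|x-x_*|\le2\nu$. Then choose $T$ such that
\begin{equation*}
Y\int_T^\infty w(t)\,dt\le\frac{\kappa\delta}8,\qquad\sup_\fF\PP\bigl(\dist(X_T,\cM)>\nu\bigr)\le\pi+\frac\delta4 .
\end{equation*}
Apply Theorem~\ref{thm:uat} with accuracy $\nu$, horizon $T$ and failure probability $\delta/4$. With probability at least $1-\pi-\delta/2$, the solutions are $\nu$-close on $[0,T]$ and $|X_T-x_*|\le\nu$ for some $x_*\in\cM$. On this event, condition on the past up to time $T$.

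The function $L=\hat H-H(x_*)+\nu$ is nonnegative on the ball around $x_*$ and at least $\kappa$ on its boundary. Also $L(\hat X_T)\le\kappa\delta/8$, and $\hat r\le r_+=0$ on the ball. Let $\theta\ge T$ be the first time at which $\hat X$ reaches the boundary. For $t\ge T$, It\^o's formula gives
\begin{equation*}
\kappa\,\PP(\theta\le t\mid\mathcal F_T)\le\EE\bigl[L(\hat X_{t\wedge\theta})\mid\mathcal F_T\bigr]\le L(\hat X_T)+Y\int_T^\infty w(s)\,ds\le\frac{\kappa\delta}4 .
\end{equation*}
Letting $t\to\infty$ shows that $\hat X$ ever leaves the ball with conditional probability at most $\delta/4$. The same argument with $H-H(x_*)$ applies to $X$. If neither process leaves, then $|X_t-\hat X_t|\le2\varrho\le\varepsilon$ for all $t\ge T$. Adding the failure probabilities proves the claim.
\end{pf}

\section{Discussion}\label{sec:discussion}
Theorem~\ref{thm:dist} bears on training with a penalty on $\hat r_+$. A residual $c$ places the model within $O(c^{1/4})$ of a passive one, and in dimension $n\ge2$ no better bound holds in general. Section~\ref{sec:leak} shows that a small residual can also ruin accuracy over long times. With exact passivity, Theorem~\ref{thm:infinite} allows several wells and needs neither contraction nor a rate of convergence.

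The results have limits. They establish existence and do not analyze training. The size bounds do not control the magnitude of the weights. The constructed $\hat R$ is positive definite, so lossless systems are approximated by slightly dissipative ones. For general activations we prove the inequality only on compact sets. Finally, we do not know whether the exponent $\frac12$ in Theorem~\ref{thm:size} is necessary for degenerate Hamiltonians.

\section{Conclusion}\label{sec:conclusion}
Every passive SPHS can be approximated by $\tanh$ SPH-NNs with two hidden layers that are exactly passive on the whole state space. The global generator condition assumed in \cite{DEO} can therefore be met for every passive target. The construction also gives the sharp distance to passivity, the classical approximation rates for Morse Hamiltonians at fixed depth, and accuracy for all time along trajectories that settle in energy wells.

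\end{document}
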